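# The Limits of Convex-Concave Programming for Tyler's M-estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyler's M-estimator is usually computed by a fixed-point iteration. Cederberg recently identified this iteration with the convex-concave procedure (CCP) in the variable $Y=\Sigma^{-1}$ and derived an $\mathcal O(1/k)$ rate. We ask how much could be gained from a better change of variables or a better decomposition. We consider all methods that use a fixed smooth parametrization, with no redundancy other than scale, and minimize a sum of smooth convex majorizers, one for each sample. Our main lower bound applies to individual data sets in dimension $n\ge3$. Suppose that such a method has local rate at most $\rho_0<1$ on Gaussian distributions. Then every data set satisfying the standard existence condition has a linear image, with an estimator of condition number at most 8, on which the method is locally at most $C(\rho_0)$ times faster than Tyler's iteration. The constant is independent of the dimension, the data, and the method. With no assumption on Gaussian performance, every method in the class has worst-case error $\Omega(1/k)$ from some well-conditioned starting point, with a constant depending on the method. A constant gain is possible: a method based on the Cholesky factor improves Tyler's local rate $p$ to $p/(2-p)$. The main tool is a quantitative version, for positive definite matrices, of Beltrami's theorem on coordinates that straighten geodesics.

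## 1 INTRODUCTION

When data are heavy-tailed, a standard replacement for the sample covariance matrix is the M-estimator of Tyler (1987). For nonzero samples $x_1,\dots,x_m\in\mathbf R^n$, it is the matrix $\Sigma^\star=(Y^\star)^{-1}$, defined up to scale, where $Y^\star$ minimizes

$$F(Y)=\frac1m\sum_{i=1}^m\ell_{x_i}(Y),\qquad \ell_x(Y)=n\log(x^TYx)-\log\det Y. \tag{1}$$

It is usually computed by Tyler's iteration

$$\Sigma_{k+1}=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T\Sigma_k^{-1}x_i}. \tag{2}$$

Cederberg (2026) showed that (2) is the convex-concave procedure (CCP) of Yuille and Rangarajan (2001) applied to (1), and proved that the objective gap is $\mathcal O(1/k)$ after $k$ steps. He stresses that the choice of variable matters: CCP gives (2) in the variable $Y$, and a different algorithm in the variable $\Sigma$.

There are many other choices, including matrix powers, logarithms, and triangular factors. Each admits many decompositions into convex and concave parts. Since $F$ is geodesically convex, one might hope for coordinates in which the concave part is negligible, so that CCP needs far fewer iterations.

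In this paper, we show that curvature limits the gain. Our results concern the class of methods defined in §3, which use a fixed smooth parametrization and a smooth convex majorizer for each sample. They count iterations and allow subproblems of any cost.

1. **Individual data sets** (Theorem 1). Let $n\ge3$, and suppose that the method's local rate on Gaussian distributions is at most $\rho_0<1$. Every data set satisfying the standard existence condition has a linear image on which the method is locally at most $C(\rho_0)$ times faster than (2). Linear transformations do not change the local rate of (2).
2. **Gaussian data** (Corollary 1). For $n\ge3$, every method has local rate at least $c/n$ on some well-conditioned Gaussian distribution, where $c>0$ is an absolute constant. The rate of (2) is $2/(n+2)$.
3. **Worst case** (Theorem 2). For $n\ge2$, every method has a well-conditioned starting point from which its worst-case gap, over samples of size $2n^2$ with a fixed well-conditioned solution, is $\Omega(1/k)$. The constant depends on the method.

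We also give a method that improves the local rate $p$ of (2) to $p/(2-p)$. Thus the constant in the first result cannot be smaller than 2.

### 1.1 Related work and outline

**Tyler's iteration.** Dümbgen et al. (2016) analyze (2) locally and propose a faster partial Newton method. Franks and Moitra (2020) and Lau and Ramachandran (2025) prove linear convergence for elliptical samples, and Cederberg (2026) gives a deterministic global rate. Holmes (2026) obtains exact $1/k$ asymptotics at the boundary of existence and describes the slow convergence of nearby instances. These results concern particular algorithms. To our knowledge, no earlier lower bound for this problem allows both the parametrization and the majorizer to be chosen freely.

**Choosing a decomposition.** Ahmadi and Hall (2018) and Niu (2026) study the quality of difference-of-convex decompositions in given coordinates. Closest in spirit to our work are Meng and van Dyk (1997), who find the fastest EM algorithm for the multivariate $t$-distribution in a parametric family, and Kümmerle et al. (2026), who find the tightest power-mean majorizer for a smoothed nuclear norm. Our family is infinite-dimensional and includes changes of variables. General lower bounds for CCP, such as that of Gratton and Toint (2026), let the adversary choose the objective and its decomposition. Here the loss is fixed and the algorithm designer chooses the decomposition.

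**Curvature as an obstruction.** Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) show that negative curvature obstructs acceleration of first-order methods on specially constructed functions. Their bounds do not cover the objective (1) or methods that solve convex subproblems exactly. We start instead from the classical theorem of Beltrami, that geodesics can be straightened only in constant curvature, and its formulation through Weyl's projective curvature tensor (Eisenhart, 1927). The device of pairing a curvature identity with a parallel tensor comes from rigidity theory (Mok et al., 1993).

**Outline.** §2 collects the geometry that we need. §3 defines the class of methods and computes their local rates. §4 proves the lower bounds, and §5 discusses their scope. The proofs of two lemmas are in the appendices.

## 2 BACKGROUND AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. We identify symmetric bilinear forms with self-adjoint operators.

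### 2.1 The manifold of shapes

Since $\ell_x$ is scale-invariant, we work on

$$\mathcal M=\{Y\in\mathbf S^n_{++}\mid\det Y=1\},\qquad d=\dim\mathcal M=\frac{(n-1)(n+2)}2,$$

with the affine-invariant metric $\mathbf{Tr}(Y^{-1}UY^{-1}V)$. Let $\mathcal B\subset\mathcal M$ be the compact set of matrices with condition number at most 8.

Let $\mathbf S_0^n$ be the space of traceless symmetric matrices. *Whitening at $Y$* means identifying $U\in\mathbf S^n_0$ with the tangent vector $Y^{1/2}UY^{1/2}$, and a unit vector $x$ with $u=Y^{1/2}x/\|Y^{1/2}x\|$. Along the geodesic $Y^{1/2}e^{tU}Y^{1/2}$, the loss is $n\log(u^Te^{tU}u)$ plus a constant. Its differential and Riemannian Hessian are therefore

$$d\ell_x(U)=n\,u^TUu,\qquad h_u(U,U)=n\left(\|Uu\|^2-(u^TUu)^2\right). \tag{3}$$

In particular, $h_u\succeq0$, and $h_u(U,U)=0$ exactly when $u$ is an eigenvector of $U$.

For a unit vector $u$, put $N_u=uu^T-I/n$. Then $\mathbf S^n_0$ is the orthogonal sum of

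$$\mathcal N_u=\mathbf RN_u,\qquad\mathcal V_u=\{ua^T+au^T\mid a\perp u\},\qquad\mathcal W_u=\{U\in\mathbf S^n_0\mid Uu=0\}.$$

We denote the three projections by $\Pi_N,\Pi_V,\Pi_W$, leaving $u$ implicit. They satisfy

$$\|\Pi_NU\|^2=\frac n{n-1}(u^TUu)^2,\qquad h_u=\frac n2\Pi_V. \tag{4}$$

### 2.2 Tyler's M-estimator

Only the directions of the samples matter. We therefore represent data by a probability measure $\mu$ on the unit sphere and set $F_\mu=\int\ell_x\,d\mu(x)$. A *sample* is an empirical measure. For invertible $G$, the *linear image* $G\mu$ is the law of $Gx/\|Gx\|$.

By (3), $Y^\star$ minimizes $F_\mu$ if and only if the data whitened at $Y^\star$ satisfy $n\,\mathbf E\,uu^T=I$. In that case

$$\operatorname{Hess}F_\mu(U,U)=\|U\|^2-n\,\mathbf E(u^TUu)^2.$$

Define

$$p(\mu)=\max\{n\,\mathbf E(u^TUu)^2\mid U\in\mathbf S^n_0,\ \|U\|=1\}\in(0,1].$$

We call $\mu$ *regular* if a minimizer exists and $p(\mu)<1$. The minimizer in $\mathcal M$ is then unique, by geodesic convexity. Regularity and $p(\mu)$ are invariant under linear images.

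The standard existence condition of Kent and Tyler (1988) requires each proper nonzero subspace $L$ to contain less than a fraction $\dim L/n$ of the sample. It implies regularity, because $p=1$ would place all the points in two complementary subspaces.

We write $\gamma_Y$ for the distribution of the direction of a centered Gaussian vector with covariance $Y^{-1}$. Whitened at $Y$, it is uniform on the sphere. For uniform $u$ and $U\in\mathbf S^n_0$,

$$\mathbf E(u^TUu)^2=\frac{2\|U\|^2}{n(n+2)}, \tag{5}$$

so $p(\gamma_Y)=2/(n+2)$.

## 3 CCP AFTER AN ARBITRARY CHANGE OF VARIABLES

**Definition 1.** A *parametrization* is a smooth map $\pi:\mathcal K\to\mathcal M$, where $\mathcal K$ is open and convex and $\pi(\mathcal K)\supseteq\mathcal B$, of one of two types:

(a) $\mathcal K\subseteq\mathbf R^d$, and $\pi$ is a diffeomorphism onto its image;

(b) $\mathcal K\subseteq\mathbf R^{d+1}\setminus\{0\}$ is a cone, and $\pi$ is a submersion whose fibers are the rays $\{tz\mid t>0\}$.

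Type (a) includes the traceless matrix logarithm and trace-normalized matrices. Type (b) includes $Y$, $\Sigma$, their nonzero powers, and their Cholesky factors. We assume no equivariance and no bound on the derivatives of $\pi$.

**Definition 2.** A *method* consists of a parametrization and functions $q_x:\mathcal K\times\mathcal K\to\mathbf R$, one for each unit vector $x$, such that $q_x(\cdot,z')$ is convex and

$$q_x(z,z')\ge\ell_x(\pi(z)),\qquad q_x(z,z)=\ell_x(\pi(z)).$$

We require $q_x$, $\nabla_zq_x$, and the first derivatives of $\nabla_zq_x$ in $(z,z')$ to exist and be continuous in $(x,z,z')$. On data $\mu$, the method iterates

$$z_{k+1}\in\operatorname*{argmin}_{z\in\mathcal K}q_\mu(z,z_k),\qquad q_\mu=\int q_x\,d\mu(x).$$

CCP is the special case in which $\ell_x\circ\pi=f_x-g_x$ with $f_x,g_x$ convex, and $q_x$ is obtained by linearizing $g_x$ at $z'$.

**Second derivatives.** Fix $z\in\mathcal K$ and define

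$$H_x=\nabla^2(\ell_x\circ\pi)(z),\qquad A_x=\nabla_z^2q_x(z,z')\big|_{z'=z},\qquad Q_x=A_x-H_x.$$

Convexity gives $A_x\succeq0$, and majorization gives $Q_x\succeq0$. A subscript $\mu$ denotes the average over $\mu$. After whitening at $\pi(z)$, we also index these forms by $u$.

Let $\Gamma$ be the symmetric bilinear map for which $\Gamma(v,v)\in\mathbf S^n_0$ is the Riemannian acceleration of $t\mapsto\pi(z+tv)$ at $t=0$. It measures how far straight lines are from geodesics. The chain rule gives

$$H_u(v,v')=h_u(d\pi\,v,d\pi\,v')+n\,u^T\Gamma(v,v')u. \tag{6}$$

For type (b), differentiating the identity $d\pi_z(z)=0$ gives

$$\Gamma(z,v)=-d\pi\,v,\qquad H_u(z,v)=-n\,u^T(d\pi\,v)u. \tag{7}$$

Thus $H_u(z,z)=0$ but $H_uz\ne0$. It follows that

$$A_u(z,z)=Q_u(z,z)>0, \tag{8}$$

since otherwise positive semidefiniteness would give $A_uz=Q_uz=0$.

**Local rates.** The next lemma is the classical rate formula for majorization-minimization (Lange, 2016), with the scale direction removed.

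**Lemma 1.** *Let $\mu$ be regular and let $\pi(z)$ be its minimizer. The update is a continuously differentiable map near $z$ that fixes $z$, with Jacobian $A_\mu^{-1}Q_\mu$. Apart from the eigenvalue 1 in the direction $z$ for type (b), its eigenvalues lie in $[0,1)$. The largest of these, $\rho(\mu,z)$, satisfies*

$$\tau(\mu,z):=\frac{\rho(\mu,z)}{1-\rho(\mu,z)}=\max_{U\ne0}\ \min_{d\pi\,v=U}\ \frac{Q_\mu(v,v)}{\operatorname{Hess}F_\mu(U,U)}. \tag{9}$$

*Proof.* At a minimizer, (6) gives $H_\mu(v,v)=\operatorname{Hess}F_\mu(d\pi\,v,d\pi\,v)$. Together with (8), this shows that $A_\mu=H_\mu+Q_\mu\succ0$. On the diagonal $z'=z$ we have $\nabla_zq_\mu=\nabla(F_\mu\circ\pi)$. Differentiating this identity shows that the mixed derivative of $q_\mu$ is $-Q_\mu$. The implicit function theorem now gives the Jacobian, and for type (a) the Rayleigh quotient gives (9).

For type (b), the remaining eigenvectors span the $A_\mu$-orthogonal complement of $z$. Since $H_\mu z=0$, this is also the $Q_\mu$-orthogonal complement, which is where the inner minimum in (9) is attained. □

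We call $\rho$ the *local rate*. The asymptotic number of iterations needed to reduce the error by a factor $e$ is $1/\log(1+1/\tau)$. Multiplying $\tau$ by $c\le1$ multiplies this number by at least $c$, so it suffices to compare values of $\tau$.

**Proposition 1.** *Let $\mu$ be regular and $p=p(\mu)$. The following methods have the stated values of $\tau$.*

| Variable | Surrogate | $\tau$ |
|---|---|---|
| $Y$ | linearize $\log(x^TYx)$; this is (2) | $\tau_{\rm T}(\mu):=p/(1-p)$ |
| $\Sigma$ | linearize $\log\det\Sigma$ (Cederberg, 2026, Appendix A.4) | $1/(1-p)$ |
| $\Sigma$ | linearize $\log\det\Sigma$ and the outer logarithm in $\log(x^T\Sigma^{-1}x)$ (Sun et al., 2016) | $(1+p)/(1-p)$ |
| $L$, with $Y=LL^T$ | see (10) | $\tau_{\rm T}(\mu)/2$ |

*In the last row, $L$ is lower triangular with positive diagonal, and*

$$q_x(L,L')=2n\left(\frac{\|L^Tx\|}{\|L'^Tx\|}-1+\log\|L'^Tx\|\right)-2\sum_{j=1}^n\log L_{jj}. \tag{10}$$

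*Proof.* The surrogate in the second row is convex by Cederberg (2026, Lemma 10), and the others are sums of standard convex functions. Write a variation of the unnormalized matrix $Y$ as $Y^{1/2}(U+sI)Y^{1/2}$ with $U\in\mathbf S^n_0$. In the first three rows, $Q_u$ equals $n(u^TUu+s)^2$, $\|U\|^2+ns^2$, and the sum of these, respectively.

The majorization error in (10) is $2n(\xi-1-\log\xi)\ge0$, where $\xi=\|L^Tx\|/\|L'^Tx\|$. The derivative of $\xi$ is $(u^TUu+s)/2$, so $Q_u=(n/2)(u^TUu+s)^2$.

Since $\mathbf E\,u^TUu=0$, the minimum in (9) is at $s=0$ in all four cases. The formulas follow from the definition of $p$. □

Thus (2) has local rate $p$, while (10) has local rate $p/(2-p)$. For $p$ near 1, the latter needs about half as many iterations, although its subproblems are harder.

## 4 LOWER BOUNDS

The main argument compares two estimates of $\Gamma$. Curvature forces $\Gamma$ to be large at some point of $\mathcal B$, while a fast method forces it to be small. We first state two lemmas that do not involve the majorizers.

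Choose a linear *lift* $U\mapsto v(U)$ with $d\pi\,v(U)=U$, and write $\Gamma(U,V)=\Gamma(v(U),v(V))$. This makes $\Gamma$ a symmetric bilinear map from $\mathbf S^n_0\times\mathbf S^n_0$ to $\mathbf S^n_0$. For type (a) the lift is unique. For type (b), (7) shows that changing it adds an element of

$$\mathcal T=\{(U,V)\mapsto\lambda(U)V+\lambda(V)U\mid\lambda\text{ a linear functional}\}.$$

Let $\Gamma^\circ$ be the component of $\Gamma$ orthogonal to $\mathcal T$. It depends neither on the lift nor, by homogeneity, on the choice of $z$ in its fiber. It is therefore a tensor field on $\pi(\mathcal K)$.

**Lemma 2.** *For $n\ge3$ and every parametrization, there is a point $Y^\circ\in\mathcal B$ at which $\|\Gamma^\circ\|\ge n^{3/2}/65$.*

Beltrami's theorem gives only $\Gamma^\circ\not\equiv0$. The power $n^{3/2}$ is what makes our final constant independent of the dimension. The proof is in Appendix A.

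For a symmetric bilinear map $\Gamma$ on $\mathbf S^n_0$ with values in $\mathbf S^n_0$, define

$$B_u(U,V)=n\,u^T\Gamma(U,V)u,\qquad\Phi(\Gamma)=\mathbf E_u\|\Pi_WB_u(\Pi_V+\Pi_W)\|_*,$$

where $\mathbf E_u$ is the uniform average over the sphere. The seminorm $\Phi$ omits the block of $B_u$ on $\mathcal V_u\times\mathcal V_u$, which the positive term $h_u$ in (6) can absorb. It also omits the blocks involving $\mathcal N_u$, which depend on the lift. The next lemma, proved in Appendix B, shows that the remaining blocks still detect $\Gamma^\circ$.

**Lemma 3.** *For every $\Lambda>0$ there is an $\epsilon(\Lambda)>0$ with the following property for all $n\ge3$. If $\|\Gamma(U,U)\|\le\Lambda\|U\|^2$ for all $U$ and $\|\Gamma^\circ\|\ge n^{3/2}/65$, then $\Phi(\Gamma)\ge\epsilon(\Lambda)n^2$.*

### 4.1 A lower bound for every data set

**Preliminaries.** Let $n\ge3$. Fix a method and a point $z\in\mathcal K$, and put $Y=\pi(z)$. Let $\mu$ be regular with minimizer $Y^\star$. For an orthogonal matrix $O$, the linear image

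$$\mu_O=Y^{-1/2}O(Y^\star)^{1/2}\mu \tag{11}$$

has minimizer $Y$. We write $\mathbf E_O$ for the Haar average over $O$.

**Lemma 4.** *Suppose that $\tau(\gamma_Y,z)\le\beta$, and let $\eta=\mathbf E_O\,\tau(\mu_O,z)/\tau_{\rm T}(\mu)$. For a suitable lift,*

$$\|\Gamma(U,U)\|\le6(1+\beta)\|U\|^2\ \text{ for all }U,\qquad\Phi(\Gamma)\le4d\sqrt{\eta(1+\beta)}.$$

*Proof.* Whiten at $Y$.

*Step 1: the Gaussian bound.* Let $v(U)$ attain the inner minimum in (9) for $\gamma_Y$. This lift is linear. Since $\mathbf E_uh_u(U,U)\le\|U\|^2$, for $v=v(U)$ we have

$$\mathbf E_uQ_u(v,v)\le\beta\|U\|^2,\qquad\mathbf E_uA_u(v,v)\le(1+\beta)\|U\|^2. \tag{12}$$

By (6), $B_u(U,U)=A_u(v,v)-Q_u(v,v)-h_u(U,U)$. Hence $\mathbf E_u|B_u(U,U)|\le2(1+\beta)\|U\|^2$.

For $Z\in\mathbf S^n_0$ and a standard Gaussian vector $g$, the variable $g^TZg$ has second moment $2\|Z\|^2$ and fourth moment at most $60\|Z\|^4$. Hölder's inequality gives

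$$n\,\mathbf E_u|u^TZu|=\mathbf E|g^TZg|\ge\frac{2^{3/2}}{\sqrt{60}}\|Z\|\ge\frac{\|Z\|}3.$$

Taking $Z=\Gamma(U,U)$ proves the first claim.

*Step 2: removing the scale direction.* Define positive semidefinite forms on $\mathbf S^n_0$ by

$$\hat Q_u(U,U)=\min_{d\pi\,v=U}Q_u(v,v),\qquad\hat A_u(U,U)=\min_{d\pi\,v=U}A_u(v,v),$$

and put $P_u=\hat A_u-h_u-B_u$. If $u^TUu=0$, then $H_u(v,v)$ is the same for all $v$ with $d\pi\,v=U$, by (7). Therefore

$$P_u=\hat Q_u\quad\text{as forms on }\mathcal V_u\oplus\mathcal W_u. \tag{13}$$

Let $\nu$ be $\mu$ whitened at $Y^\star$, and let $U_*$ be a unit vector attaining $p=p(\mu)$. The measure $\mu_O$ whitened at $Y$ is $O\nu$, and its Hessian in the direction $U_O=OU_*O^T$ is $1-p$. By (9), there is a $v$ with $d\pi\,v=U_O$ such that

$$Q_{\mu_O}(v,v)\le\tau(\mu_O,z)(1-p),\qquad A_{\mu_O}(v,v)=Q_{\mu_O}(v,v)+1-p.$$

Under $O\nu$, the form $B_u$ has mean zero and $h_u(U_O,U_O)$ has mean $1-p$. Thus, for both $S=\hat Q$ and $S=P$,

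$$\mathbf E_O\int S_{Ou}(U_O,U_O)\,d\nu(u)\le(1-p)\,\mathbf E_O\,\tau(\mu_O,z)=\eta p. \tag{14}$$

*Step 3: averaging over rotations.* For a continuous family of forms $S_u$, let

$$\bar S_u(U,U)=\mathbf E_O\,S_{Ou}(OUO^T,OUO^T).$$

The spaces $\mathcal N_u,\mathcal V_u,\mathcal W_u$ are inequivalent irreducible representations of the stabilizer of $u$. By Schur's lemma,

$$\bar S_u=S_N\Pi_N+S_V\Pi_V+S_W\Pi_W$$

for scalars $S_N,S_V,S_W$ independent of $u$. Taking traces gives $\mathbf E_u\mathbf{Tr}(\Pi_WS_u)=S_W\dim\mathcal W_u$. By (4), inequality (14) becomes

$$S_N\,\frac p{n-1}+S_V\,\frac{2(1-p)}n+S_W\left(1-\frac p{n-1}-\frac{2(1-p)}n\right)\le\eta p.$$

The coefficient of $S_W$ is at least $1/3$. Since $\hat Q_u\succeq0$, we obtain $\hat Q_W\le3\eta$. By (13), $P_V=\hat Q_V\ge0$ and $P_W=\hat Q_W\ge0$, so $P_N\le(n-1)\eta$.

By the first fundamental theorem for the orthogonal group (Weyl, 1939), invariant multilinear forms are linear combinations of complete contractions. For three traceless symmetric matrices, the only nonzero one is $\mathbf{Tr}(UVZ)$. Hence, for some $\alpha\in\mathbf R$,

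$$\bar B_u(U,U)=\alpha\left(n\|Uu\|^2-\|U\|^2\right),\qquad B_N=(n-2)\alpha,\qquad B_W=-\alpha.$$

The form $h_u$ vanishes on $\mathcal N_u$ and $\mathcal W_u$. From $0\le\hat A_N=P_N+(n-2)\alpha$ we get $-\alpha\le2\eta$. Consequently

$$\hat A_W=\hat Q_W-\alpha\le5\eta.$$

*Step 4: the nuclear norm.* By (4) and (13),

$$\Pi_WB_u(\Pi_V+\Pi_W)=\Pi_W(\hat A_u-\hat Q_u)(\Pi_V+\Pi_W).$$

Any $S\succeq0$ satisfies

$$\|\Pi_WS\|_*\le\|\Pi_WS^{1/2}\|\,\|S^{1/2}\|=\sqrt{\mathbf{Tr}(\Pi_WS)\,\mathbf{Tr}\,S}.$$

By (12), both $\mathbf E_u\mathbf{Tr}\,\hat A_u$ and $\mathbf E_u\mathbf{Tr}\,\hat Q_u$ are at most $(1+\beta)d$. Step 3 and the Cauchy–Schwarz inequality give $\Phi(\Gamma)\le(\sqrt5+\sqrt3)\,d\sqrt{\eta(1+\beta)}$, and $\sqrt5+\sqrt3<4$. □

**Main result.** We can now compare an arbitrary method with Tyler's iteration.

**Theorem 1.** *For every $\beta\ge0$ there is a constant $c(\beta)\in(0,1]$, depending only on $\beta$, with the following property. Let $n\ge3$, consider any method, and let $Y^\circ\in\mathcal B$ be the point that Lemma 2 assigns to its parametrization. Let $\pi(z)=Y^\circ$, and suppose that $\tau(\gamma_{Y^\circ},z)\le\beta$. Then every regular $\mu$ has a linear image $G\mu$ with minimizer $Y^\circ$ such that*

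$$\tau(G\mu,z)\ge c(\beta)\,\tau_{\rm T}(G\mu)=c(\beta)\,\tau_{\rm T}(\mu).$$

*The same bound holds for the average over the images $\mu_O$ in (11).*

*Proof.* Put $\Lambda=6(1+\beta)$. Lemmas 2 and 4 verify the hypotheses of Lemma 3. Since $d\le n^2$,

$$\epsilon(\Lambda)n^2\le\Phi(\Gamma)\le4n^2\sqrt{\eta(1+\beta)}.$$

Hence $\eta\ge c(\beta):=\min\{1,\epsilon(\Lambda)^2/(16(1+\beta))\}$. This is the averaged bound, and some $O$ attains at least the average. □

The hypothesis says that the Gaussian local rate is at most $\beta/(1+\beta)$. All four methods in Proposition 1 satisfy it with $\beta=3$, in every dimension $n\ge3$. Since $\tau_{\rm T}(\gamma_Y)=2/n<1$, the theorem also has the following reading. A method whose $\tau$ never exceeds $\beta\tau_{\rm T}$ cannot gain more than a factor $1/c(\beta)$ on all linear images of any one data set.

The passage to a linear image is necessary. Take $\pi=\exp$ on a large ball in $\mathbf S^n_0$. The Hessian of $\ell_x\circ\pi$ is positive semidefinite at $0$ and is Lipschitz on the ball, uniformly in $x$. Thus $g(z)=b\|z\|^3$ and $f_x=\ell_x\circ\pi+g$ are convex for large $b$. The resulting CCP has $Q_x=0$ at $z=0$, so its local rate is zero for every regular data set whose solution is exactly $I$.

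Our first corollary needs no hypothesis on the method's speed.

**Corollary 1.** *For $n\ge3$ and every method, there is a $Y^\circ\in\mathcal B$ such that*

$$\rho(\gamma_{Y^\circ},z)\ge c(1)\,\frac2{n+2}\qquad\text{whenever }\pi(z)=Y^\circ.$$

*Proof.* If $\tau(\gamma_{Y^\circ},z)>1$, then $\rho>1/2$. Otherwise, apply Theorem 1 with $\beta=1$ and $\mu=\gamma_{Y^\circ}$, for which every $\mu_O$ equals $\mu$. This gives $\tau\ge2c(1)/n$, and so $\rho\ge2c(1)/(n+2)$. □

On this distribution, every method therefore needs at least $1/(\log n+\mathcal O(1))$ iterations per factor $e$ of accuracy. As $n\to\infty$, Tyler's iteration matches this up to a factor $1+o(1)$.

Cederberg's bound has the form $\mathcal O(R^2/k)$, where $R$ is a geodesic radius. For small $R$, Theorem 1 gives a lower bound of that form whose constant depends only on $\beta$.

**Corollary 2.** *Under the hypotheses of Theorem 1, for every $k\ge1$ there is a regular sample $\mu$ with minimizer $Y^\circ$, and there are starting points $z_0$ arbitrarily close to $z$, such that*

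$$F_\mu(\pi(z_k))-F_\mu(Y^\circ)\ge\frac{c(\beta)R^2}{60k},$$

*where $R>0$ is the geodesic distance from $\pi(z_0)$ to $Y^\circ$.*

*Proof.* Choose a rational $t\in[c(\beta)/(4k),c(\beta)/(2k)]$. Spread mass $1-t$ uniformly over the coordinate vectors and mass $t$ uniformly over $\{\pm1\}^n/\sqrt n$. This sample has minimizer $I$, and

$$n\,\mathbf E(u^TUu)^2=(1-t)\sum_iU_{ii}^2+\frac{2t}n\sum_{i\ne j}U_{ij}^2.$$

Since $t\le1/2$, we have $p=1-t$. By Theorem 1, some linear image $\mu$ has $\tau\ge k$, so $\rho^{2k}\ge e^{-2}$.

Let $v$ be an eigenvector of the Jacobian for $\rho$, and take $z_0=z+sv$. As $s\to0$, we have $z_k=z+s\rho^kv+o(s)$. The Hessian of $F_\mu$ is at least $t$ in every unit direction, so the gap is at least $(t/2)e^{-2}R^2(1-o(1))$. The claim follows from $8e^2<60$. □

### 4.2 A lower bound at a fixed distance

We now keep the starting point, the solution, and the sample size fixed as $k$ grows. This part holds for $n\ge2$ and makes no Gaussian assumption. The hard samples are close to a union of two complementary subspaces, a known cause of slow convergence for (2) (Holmes, 2026). The next lemma lets us place the subspaces so that they slow down a given method.

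**Lemma 5.** *For every parametrization, there are a point $z_0$, with $\pi(z_0)$ of condition number less than 2, and orthonormal vectors $u,w$ with the following property. After whitening at $\pi(z_0)$, we have $H_wv\ne0$ for every $v\ne0$ with $d\pi\,v\in\mathcal N_u$.*

*Proof.* For type (b), take $\pi(z_0)=I$ and any orthonormal pair. If $d\pi\,v\ne0$, then $H_w(z_0,v)\ne0$ by (7), since $w^TN_uw=-1/n$. Otherwise $v$ is a multiple of $z_0$, and $H_wz_0\ne0$.

For type (a), $\Gamma$ cannot vanish on an open set, because $\mathcal M$ is nowhere flat. Choose $z_0$ with $\pi(z_0)$ near $I$ and $\Gamma\ne0$. For $w\perp u$ we have $h_wN_u=0$. If the claim failed, (6) would therefore give $w^T\Gamma(N_u,Z)w=0$ for all $Z$ and all orthonormal $u,w$.

For independent unit vectors $u,u'$, the quadratic form of $\Gamma(N_u,N_{u'})$ would then vanish on both $u^\perp$ and $u'^\perp$. This matrix would be a multiple of $uu'^T+u'u^T$. Being traceless, it would vanish when $u^Tu'\ne0$, and hence for all $u,u'$ by continuity. The matrices $N_u$ span $\mathbf S^n_0$, so $\Gamma=0$, a contradiction. □

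**Theorem 2.** *For $n\ge2$ and every method, there are $c>0$, $Y^\star\in\mathcal B$, and $z_0$ with $\pi(z_0)\in\mathcal B$ such that the following holds. For every $k\ge1$ there is a regular sample $\mu$ of size $2n^2$ with minimizer $Y^\star$ for which $z_1,\dots,z_k$ are uniquely defined and*

$$F_\mu(\pi(z_k))-F_\mu(Y^\star)\ge\frac ck.$$

*Proof.* Take $z_0,u,w$ from Lemma 5 and put $Y_0=\pi(z_0)$.

*The samples.* Let $w_1=w,w_2,\dots,w_n$ be unit vectors in $u^\perp$ forming a regular simplex. Then $w_i^Tw_j=-1/(n-1)$ for $i\ne j$, and $\sum_jw_jw_j^T=\frac n{n-1}(I-uu^T)$. For small $\theta$, define $\phi$ near zero by $\sin\theta=\sqrt{n-1}\,\sin\phi$. Let $\nu_\theta$ consist of the vectors

$$\cos\theta\,u\pm\sin\theta\,w_j\quad\text{(once each)},\qquad\cos\phi\,w_j\pm\sin\phi\,u\quad\text{($n-1$ times each)},$$

for $j=1,\dots,n$. There are $2n^2$ of them, and direct summation gives $n\int yy^T\,d\nu_\theta(y)=I$.

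For $0<\theta<\pi/4$, the vectors in the first group span $\mathbf R^n$ and no two are orthogonal. They cannot all be eigenvectors of a nonzero $U\in\mathbf S^n_0$, so $\nu_\theta$ is regular.

Put $G=Y_0^{-1/2}e^{-N_u/2}$ and $\mu_\theta=G\nu_\theta$. The minimizer is $Y^\star=Y_0^{1/2}e^{N_u}Y_0^{1/2}$, whose condition number is at most $2e<8$.

*The gap.* For $Y\in\mathcal M$, the gap is

$$\Delta_\theta(Y)=n\int\log(y^TG^TYGy)\,d\nu_\theta(y).$$

It is smooth in $(\theta,Y)$ and even in $\theta$. Hence $\Delta_\theta=\Delta_0+\theta^2\Psi+\mathcal O(\theta^4)$ locally uniformly in $Y$, with $\Psi$ continuous and $\Delta_0\ge0$. At the starting point,

$$\Delta_\theta(Y_0)=\log\left(1+(e-1)\sin^2\theta\right)+(n-1)\log\left(1+(e^{-1}-1)\sin^2\phi\right).$$

Thus $\Delta_0(Y_0)=0$ and $\Psi(Y_0)=e+e^{-1}-2\in(1,2)$. For some $r,\theta_0>0$ and all $0<\theta\le\theta_0$, it follows that

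$$\Delta_\theta(Y_0)\le2\theta^2,\qquad\Delta_\theta(\pi(z))\ge\theta^2\quad\text{if }\|z-z_0\|\le r. \tag{15}$$

*Strong convexity of the surrogates.* The point $Y_0$ minimizes $F_{\mu_0}$, and $\mu_0$ whitened at $Y_0$ is supported on $u,w_1,\dots,w_n$. Suppose that $A_{\mu_0}(v,v)=0$ at $z_0$. Both $H_{\mu_0}(v,v)$ and $Q_{\mu_0}(v,v)$ are nonnegative, so both vanish.

The vanishing of $H_{\mu_0}(v,v)$ makes $u,w_1,\dots,w_n$ eigenvectors of $d\pi\,v$, which forces $d\pi\,v\in\mathcal N_u$. The other two equalities give $A_wv=Q_wv=0$, and so $H_wv=0$. By Lemma 5, $v=0$.

Hence $A_{\mu_0}\succ0$. By continuity, after decreasing $r$ and $\theta_0$, there is a $\sigma>0$ such that

$$\nabla^2_zq_{\mu_\theta}(z,z')\succeq\sigma I\qquad\text{if }\|z-z_0\|\le2r,\ \|z'-z_0\|\le2r,\ 0\le\theta\le\theta_0.$$

*The iterates.* Set $c=\min\{\theta_0^2,\sigma r^2/8\}$ and $\theta^2=c/k$. We show by induction that $\|z_j-z_0\|\le r$ for $j\le k$. Suppose that this holds up to some $j<k$, and let $z^+$ minimize $q_{\mu_\theta}(\cdot,z_j)$ on the closed ball of radius $r$ about $z_j$. Strong convexity, majorization, and (15) give

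$$\frac\sigma2\|z^+-z_j\|^2\le\Delta_\theta(\pi(z_j))-\Delta_\theta(\pi(z^+))\le2\theta^2<\frac{\sigma r^2}2.$$

So $z^+$ is interior to the ball, and by convexity it is the unique global minimizer $z_{j+1}$. Summing the first inequality over the steps gives

$$\|z_{j+1}-z_0\|^2\le k\sum_{i=0}^j\|z_{i+1}-z_i\|^2\le\frac{4k\theta^2}\sigma\le r^2.$$

This completes the induction. By (15), $\Delta_\theta(\pi(z_k))\ge\theta^2=c/k$. □

When the starting point and the solution lie in $\mathcal B$, Cederberg (2026, Theorem 1) and the affine equivariance of (2) bound the gap of Tyler's iteration by $C_n/k$, where $C_n$ depends only on $n$. Thus $1/k$ is the optimal worst-case order over the whole class.

## 5 CONCLUSIONS

Within the class of Definition 2, no change of variables or decomposition improves the worst-case order $1/k$ of Tyler's iteration. For $n\ge3$, none improves the order $1/n$ of its local rate on all well-conditioned Gaussian distributions. If the Gaussian rate of a method is bounded away from one, its worst-case local gain over the linear images of any regular data set is at most a dimension-free constant.

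Our lower bounds do not cover momentum, Newton steps, majorizers that couple samples, redundant variables beyond scale, or parametrizations that depend on the data or the iterate. They also do not address the regularized estimator. The constant $c(\beta)$ is small, and our proof does not make it explicit in low dimensions. Proposition 1 shows that $c(\beta)\le1/2$ for $\beta\ge1/3$. We do not know its optimal value, or whether the dependence on $\beta$ is necessary.

## A OMITTED PROOFS - THE CURVATURE BOUND

We prove Lemma 2 using the following standard facts about symmetric spaces (Helgason, 1962).

- The curvature tensor of $\mathcal M$ is parallel. After whitening, it is $R(U,V)Z=-\frac14[[U,V],Z]$.
- The cone $\mathbf S^n_{++}$ is the Riemannian product of $\mathcal M$ and the scale direction.
- Under the Riemannian volume on $\mathbf S^n_{++}$, the eigenvalues $s_i$ of $\log Y$ have density proportional to $\prod_{i<j}\sinh(|s_i-s_j|/2)$.

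**A parallel tensor.** Let $(E_i)$ be an orthonormal basis of $\mathbf S^n_0$ and $(\Omega_a)$ an orthonormal basis of the skew-symmetric matrices. A sum over an orthonormal basis of $\mathbf S^n$ satisfies $\sum_EEXE=(X^T+\mathbf{Tr}(X)I)/2$. Since $I$ commutes with every matrix, it follows that

$$\sum_i\|[E_i,U]\|^2=n\|U\|^2,\qquad\sum_i\|[\Omega,E_i]\|^2=(n+2)\|\Omega\|^2$$

for $U\in\mathbf S^n_0$ and skew-symmetric $\Omega$. The operators $D_aU=[\Omega_a,U]$ are skew-adjoint on $\mathbf S^n_0$ and satisfy $\langle U,D_aV\rangle=\langle[U,V],\Omega_a\rangle$. Thus

$$\sum_aD_a^TD_a=n\,\mathrm{Id},\qquad\mathbf{Tr}(D_a^TD_b)=(n+2)\delta_{ab}. \tag{16}$$

Define

$$\mathsf R_{ijkl}=\langle[E_i,E_j],[E_l,E_k]\rangle=\sum_a(D_a)_{ij}(D_a)_{lk},$$

$$\mathsf G_{ijkl}=\delta_{il}\delta_{jk}-\delta_{ik}\delta_{jl},\qquad\mathsf W=\mathsf R-\frac n{d-1}\mathsf G.$$

Then $\langle R(E_i,E_j)E_k,E_l\rangle=-\mathsf R_{ijkl}/4$. The tensor $\mathsf W$ is parallel, and it is antisymmetric in $(i,j)$ and in $(k,l)$. All its contractions vanish, since $\sum_i\mathsf R_{ijki}=n\delta_{jk}$ and $\sum_i\mathsf G_{ijki}=(d-1)\delta_{jk}$.

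By (16), $\|\mathsf R\|^2=n(n+2)d$ and $\langle\mathsf R,\mathsf G\rangle=2nd$. For $n\ge3$ we have $d-1\ge n$, so

$$\|\mathsf W\|^2=\langle\mathsf W,\mathsf R\rangle=nd\left(n+2-\frac{2n}{d-1}\right)\ge n^2d. \tag{17}$$

**A divergence identity.** Let $\nabla$ be the Levi-Civita connection and write $C=\Gamma^\circ$. For type (b), restrict $\pi$ locally to an affine hyperplane transverse to a ray, and use lifts tangent to that hyperplane. For either type we then have a local chart, whose flat connection is $\nabla^\flat=\nabla-\Gamma$. In particular, $C$ is smooth.

Since $\Gamma-C\in\mathcal T$, there is a smooth one-form $\lambda$ with

$$(\nabla-C)_UV=\nabla^\flat_UV+\lambda(U)V+\lambda(V)U.$$

With $S(U,V)=(\nabla^\flat_U\lambda)(V)-\lambda(U)\lambda(V)$, the curvature of this connection is

$$R'(U,V)Z=S(U,Z)V-S(V,Z)U+\left(S(U,V)-S(V,U)\right)Z.$$

This is orthogonal to $\mathsf W$, because the contractions of $\mathsf W$ vanish. On the other hand,

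$$\begin{aligned}R'(U,V)Z={}&R(U,V)Z-(\nabla_UC)(V,Z)+(\nabla_VC)(U,Z)\\&+C(U,C(V,Z))-C(V,C(U,Z)).\end{aligned}$$

Write $C_{jk}^l=\langle C(E_j,E_k),E_l\rangle$, and define a vector field on $\pi(\mathcal K)$ by $\zeta_i=\sum_{j,k,l}\mathsf W_{ijkl}C^l_{jk}$. Pairing the last display with the parallel tensor $\mathsf W$ gives

$$\frac18\|\mathsf W\|^2=-\operatorname{div}\zeta+\sum_{i,j,k,l,m}\mathsf W_{ijkl}\,C^l_{im}C^m_{jk}. \tag{18}$$

The quadratic form $U\mapsto\|\mathsf W(U,\cdot,\cdot,\cdot)\|^2$ is orthogonally invariant and $\mathbf S^n_0$ is irreducible, so this form equals $\|\mathsf W\|^2\|U\|^2/d$. Hence

$$\|\zeta\|\le\|\mathsf W\|\,\|C\|/\sqrt d. \tag{19}$$

For $d\times d$ matrices $X$ and $X'$, (16) and the Cauchy–Schwarz inequality give

$$\Big|\sum\mathsf R_{ijkl}X_{il}X'_{jk}\Big|=\Big|\sum_a\langle D_aX',XD_a\rangle\Big|\le n\|X\|\,\|X'\|.$$

The corresponding sum for $\mathsf G$ is $\mathbf{Tr}X\,\mathbf{Tr}X'-\mathbf{Tr}(XX')$, whose absolute value is at most $(d+1)\|X\|\,\|X'\|$. We have $(d+1)/(d-1)\le3/2$. Applying these bounds for each $m$ and summing shows that the last term in (18) is at most $\frac52n\|C\|^2$.

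**A cutoff function.** On $\mathbf S^n_{++}$, let $\chi(Y)=\prod_i(1-s_i^2)^{2n}$ if all $|s_i|<1$, and $\chi(Y)=0$ otherwise. This function is Lipschitz and compactly supported, and matrices in its support have condition number at most $e^2<8$. Let $\mathbf E_\chi$ denote expectation for the density proportional to $\chi$. With $f(s)=s/(1-s^2)$, we have $\|\operatorname{grad}\log\chi\|^2=16n^2\sum_if(s_i)^2$.

Integration by parts in the eigenvalues, as in the loop equations of random matrix theory, gives

$$4n\,\mathbf E_\chi\sum_if(s_i)^2=\mathbf E_\chi\Big[\sum_if'(s_i)+\sum_{i<j}\frac{f(s_i)-f(s_j)}2\coth\frac{s_i-s_j}2\Big].$$

For $|t|\le1$, we have $t\coth t\le4/3$. The function $f'$ is positive and convex, so the divided difference of $f$ at $s_i,s_j$ lies between $0$ and $(f'(s_i)+f'(s_j))/2$. The right-hand side is therefore at most $n\,\mathbf E_\chi\sum_if'(s_i)$. Since $f'\le1+3f^2$, it follows that $\mathbf E_\chi\sum_if(s_i)^2\le n$. Thus

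$$\mathbf E_\chi\|\operatorname{grad}\log\chi\|\le4n^{3/2}. \tag{20}$$

**Conclusion.** Write $\max_{\mathcal B}\|C\|=\omega n^{3/2}$. Extend $\zeta$ so that it is constant in the scale direction, apply $\mathbf E_\chi$ to (18), and integrate the divergence by parts. By (19) and (20),

$$\frac18\|\mathsf W\|^2\le\frac{4\omega n^3\|\mathsf W\|}{\sqrt d}+\frac52\omega^2n^4.$$

Dividing by $\|\mathsf W\|^2$ and using (17) and $d\ge n^2/2$, we obtain $1/8\le8\omega+5\omega^2$. This forces $\omega\ge1/65$. □

## B OMITTED PROOFS - THE SEMINORM BOUND

We prove Lemma 3 by combining an estimate for large $n$ with an injectivity statement for each fixed $n$.

**Lemma 6.** *If $n\ge768$ and $\|\Gamma(U,U)\|\le\Lambda\|U\|^2$ for all $U$, then*

$$\|\Gamma\|^2\le28n\Lambda\,\Phi(\Gamma)+24\Lambda^2n^{5/2}.$$

*Proof.* Extend $\Gamma$ to $\mathbf S^n$ by setting $\Gamma(I,\cdot)=0$. We have $\|B_u\|_{\rm op}\le n\Lambda$ and $\mathbf E_uB_u=0$. By (5),

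$$\mathbf E_u\|B_u\|^2=\frac{2n}{n+2}\|\Gamma\|^2\ge\|\Gamma\|^2.$$

Let $\delta=\mathbf E_u\|B_u-\Pi_VB_u\Pi_V\|_*$. The blocks involving $\mathcal N_u$ form two operators of rank at most one, so

$$\delta\le2\Phi(\Gamma)+2n\Lambda. \tag{21}$$

Define $J_u:\mathbf R^n\to\mathbf S^n$ by $J_ua=(ua^T+au^T)/\sqrt2$. It has operator norm $\sqrt2$ and maps $u^\perp$ isometrically onto $\mathcal V_u$. Put

$$M_u=J_u^*B_uJ_u,\qquad M=\mathbf E_uM_u,\qquad M_u'=(I-uu^T)M_u(I-uu^T).$$

These are $n\times n$ matrices of operator norm at most $2n\Lambda$, and $M_u'$ represents $\Pi_VB_u\Pi_V$. Hence

$$\|\Gamma\|^2\le\mathbf E_u\|M_u'\|^2+\mathbf E_u\langle B_u,B_u-\Pi_VB_u\Pi_V\rangle\le\mathbf E_u\|M_u\|^2+n\Lambda\delta. \tag{22}$$

*The fluctuations of $M_u$.* We can write $M_u=T(u,u,u,u)$ for a matrix-valued tensor $T$ with $\|T\|=2n\|\Gamma\|$. The eighth moments of $u$ are sums over the 105 pairings of eight indices, divided by $n(n+2)(n+4)(n+6)$.

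In the expansion of $\mathbf E_u\|M_u\|^2$, nine pairings do not connect the two copies of $T$. Their sum is $n^2(n+2)^2\|M\|^2$. Each of the other 96 takes at most one trace within each copy, and so is at most $n\|T\|^2$ by the Cauchy–Schwarz inequality. Therefore

$$\mathbf E_u\|M_u\|^2\le\|M\|^2+\frac{384}n\|\Gamma\|^2. \tag{23}$$

*The mean of $M_u$.* Let $\Theta(U)=MU+UM$, so that $\|\Theta\|_{\rm op}\le4n\Lambda$. For $a,b\perp u$, we have $\langle J_ua,\Theta J_ub\rangle=a^TMb+(u^TMu)\,a^Tb$. Consequently

$$\langle\Pi_VB_u\Pi_V,\Theta\rangle=\langle M_u',M\rangle+(u^TMu)\,\mathbf{Tr}\,M_u'. \tag{24}$$

Since $\mathbf E_uB_u=0$, the mean of the left-hand side is at most $4n\Lambda\delta$ in absolute value. For the same reason, $|\mathbf E_u\mathbf{Tr}\,M_u'|\le\delta$.

We also have $|\mathbf{Tr}\,M_u'|\le n^2\Lambda$ and $|u^TMu|\le2n\Lambda$. By (5), the variance of $u^TMu$ is at most $2\|M\|^2/n^2\le8n\Lambda^2$. So the mean of the last term in (24) is at most $2n\Lambda\delta+\sqrt8\,\Lambda^2n^{5/2}$ in absolute value.

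Finally, $\|M_u-M_u'\|_*\le4n\Lambda$, which gives $|\langle M_u-M_u',M\rangle|\le8n^2\Lambda^2$. Combining these bounds,

$$\|M\|^2=\mathbf E_u\langle M_u,M\rangle\le6n\Lambda\delta+11\Lambda^2n^{5/2}.$$

For $n\ge768$, this inequality together with (22) and (23) yields $\|\Gamma\|^2\le14n\Lambda\delta+22\Lambda^2n^{5/2}$. Substituting (21) completes the proof. □

**Lemma 7.** *For $n\ge3$, we have $\Phi(\Gamma)=0$ if and only if $\Gamma\in\mathcal T$.*

*Proof.* If $\Gamma\in\mathcal T$, then $B_u$ vanishes as a form on $\mathcal V_u\oplus\mathcal W_u$, so $\Phi(\Gamma)=0$.

Conversely, suppose that $\Phi(\Gamma)=0$. By continuity, for all $u\ne0$ and traceless symmetric $U,Z$,

$$Uu=0\ \text{ and }\ u^TZu=0\quad\Longrightarrow\quad u^T\Gamma(U,Z)u=0. \tag{25}$$

Extend $\Gamma$ complex-bilinearly. The projections $\Pi_W$ and $\mathrm{Id}-\Pi_N$ are rational in $u$, with powers of $u^Tu$ as denominators. Thus (25) is an identity between rational functions, and it remains valid for complex $u,U,Z$ with $u^Tu\ne0$.

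Call a nonzero $a\in\mathbf C^n$ *isotropic* if $a^Ta=0$, and let $a^\perp=\{u\mid a^Tu=0\}$. Fix such an $a$. Since $n\ge3$, the form $u^Tu$ does not vanish identically on $a^\perp$. Applying (25) with $U=aa^T$ gives

$$\left(u^T\Gamma(aa^T,Z)u\right)(u^TZ'u)=\left(u^T\Gamma(aa^T,Z')u\right)(u^TZu) \tag{26}$$

for all traceless symmetric $Z,Z'$, first on a dense subset of $a^\perp$ and then on all of it.

Every quadratic form on $a^\perp$ is the restriction of a traceless matrix, since we can adjust the trace by adding $ay^T+ya^T$. Choose $Z$ and $Z'$ whose restrictions are the squares of two independent linear forms. Unique factorization in (26) shows that $u^T\Gamma(aa^T,Z')u=\lambda_a\,u^TZ'u$ on $a^\perp$ for a constant $\lambda_a$. Using (26) again, we find that for every $Z$ the quadratic form of $\Gamma(aa^T,Z)-\lambda_aZ$ vanishes on $a^\perp$.

Now let $a,b$ be isotropic with $a^Tb\ne0$. The quadratic form of

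$$\Gamma(aa^T,bb^T)-\lambda_a\,bb^T-\lambda_b\,aa^T$$

vanishes on both $a^\perp$ and $b^\perp$. This matrix is therefore a multiple of $ab^T+ba^T$. It is traceless, so it is zero.

The isotropic cone is irreducible, and the only quadratic forms that vanish on it are the multiples of $a^Ta$. Hence the matrices $aa^T$ span the complex traceless symmetric matrices, even if $a$ must avoid finitely many hyperplanes. Choose a basis $(b_jb_j^T)$, and then a basis $(a_ia_i^T)$ with $a_i^Tb_j\ne0$ for all $i,j$. Define linear functionals by $\lambda'(a_ia_i^T)=\lambda_{a_i}$ and $\lambda''(b_jb_j^T)=\lambda_{b_j}$. By bilinearity,

$$\Gamma(U,Z)=\lambda'(U)Z+\lambda''(Z)U.$$

Symmetrizing and taking real parts shows that $\Gamma\in\mathcal T$. □

*Proof of Lemma 3.* We have $\|\Gamma\|^2\ge\|\Gamma^\circ\|^2\ge n^3/65^2$. Choose $n_0\ge768$, depending only on $\Lambda$, such that $24\Lambda^2n_0^{-1/2}\le1/(2\cdot65^2)$. For $n\ge n_0$, Lemma 6 gives

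$$\Phi(\Gamma)\ge\frac{n^2}{56\cdot65^2\Lambda}.$$

For each $n$ with $3\le n<n_0$, Lemma 7 shows that $\Phi(\Gamma)=\Phi(\Gamma^\circ)$ and that $\Phi$ is a norm on the finite-dimensional space $\mathcal T^\perp$. Hence $\Phi(\Gamma)\ge c_n\|\Gamma^\circ\|\ge c_nn^{3/2}/65$ for some $c_n>0$. Take $\epsilon(\Lambda)$ to be the smallest of $1/(56\cdot65^2\Lambda)$ and the finitely many numbers $c_n/(65\sqrt n)$. □
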